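# Universality and Undecidability in the Approximation of Bounded-Degree Problems

Claude

*Autonomous unpublished manuscript*

Constraint problems over a fixed finite set of values are studied on inputs of bounded degree. Every language in NP is shown to be polynomial-time Turing equivalent to the problem of mapping graphs of maximum degree three homomorphically to some fixed graph $H$. If one also minimizes the number of vertices sent into a fixed subset of $H$, then every polynomially bounded NP minimization problem with an easily found feasible solution is equivalent to such a problem, by reductions that preserve approximation ratios. Assuming $\mathrm P\ne\mathrm{NP}$, the best polynomial-time ratio can be any prescribed nondecreasing, efficiently computable function $r(n)\le n^{1-\delta}$, up to a constant factor in $n$ and an arbitrarily small additive error, and it is undecidable which behavior a given problem has. Under the same assumption, for maximum constraint satisfaction with rational payoffs and at most two occurrences of each variable, no algorithm computes the best ratio to a prescribed accuracy. This last result uses the undecidability theorem behind the refutation of the Aldous–Lyons conjecture.

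## 1. Introduction

Johnson [15] analyzed heuristics for several hard optimization problems and met three kinds of worst case ratio: bounded, logarithmic, and growing like a power of the input size. He closed by suggesting that problems be classified along these lines. He asked which other behaviors can occur, and whether the structure of a problem explains its behavior.

Among arbitrary NP optimization problems anything can occur, since a ratio can be written into the definition of the measure. The question has real content for problems specified by a fixed finite list of local constraints, and there it has been answered to a remarkable extent. The decision problems are in P or NP-complete, by Hell and Nešetřil [12] for graph homomorphisms and by Bulatov [5] and Zhuk [24] in general. The Boolean optimization problems fall into finitely many approximation classes [16]. Under the Unique Games Conjecture, a proof of which was announced in 2026 [19], the best ratio for each maximum constraint satisfaction problem is the gap of a semidefinite program [21], and it can be computed to any accuracy [22].

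All these theorems let a variable occur arbitrarily often. Several of Johnson's problems, such as node cover with at most $k$ edges at a node, come with a degree bound. We ask what becomes of the classification when the bound is fixed, and consider three families of problems.

H-COLORING: Given a graph of maximum degree at most three, decide whether it has a homomorphism to a fixed graph $H$.

MINIMUM H-COLORING: Given such a graph, find a homomorphism to $H$ that sends the fewest vertices into a fixed set $X\subseteq V(H)$.

READ-TWICE MAXIMUM SATISFIABILITY: Given a list of constraints from a fixed finite set of payoff functions, in which no variable occurs more than twice, find an assignment of greatest total payoff.

Galluccio, Hell, and Nešetřil [9] studied the first family and found both NP-complete cases and unexpected polynomial ones. Siggers [23] showed that for each nonbipartite $H$ the problem is NP-complete once the degree bound is large enough in terms of $H$. For a bound fixed in advance we know of no earlier classification, nor of a proof that none exists. Failures of dichotomy are known when the set of values is infinite [1, 2].

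We show that at degree three the first family contains all of NP, up to polynomial-time Turing equivalence (Theorem 1). Hence the Hell–Nešetřil dichotomy fails there unless $\mathrm P=\mathrm{NP}$.

The second family contains every polynomially bounded NP minimization problem with an easily found solution, up to reductions that preserve ratios (Theorem 2). If $\mathrm P\ne\mathrm{NP}$, its best ratios include $\sqrt{\log n}$, $\log\log n$, $\log^* n$, every power $n^\alpha$ with rational $0<\alpha<1$ up to a constant factor, and some uncomputable constants (Theorem 3). Under the same assumption one cannot decide whether a given member is easy or hard (Theorem 4).

In the third family all assignments are feasible and a constant ratio is always attainable. If $\mathrm P\ne\mathrm{NP}$, the best constant cannot be computed from the payoff functions (Theorem 5).

Several ingredients come from earlier work. Feder and Vardi [8], building on [14], showed that local rules which may test two elements for *inequality* express all of NP, by marking a grid step by step and running a machine on it. A similar use of grids appears in [18]. That local rules without inequality define homomorphism problems at bounded degree is due to Häggkvist and Hell [10] and to Dantchev and Madelaine [7]. Controlling homomorphisms by shortest odd cycles is a classical device [13]. The new step for Theorems 1–4 is to make the degree bound do the work of inequality. We force the three neighbors of certain vertices to be distinct, after which there is no room for a fourth. Theorem 5 rests on the work of Bowen, Chapman, Lubotzky, and Vidick [3, 4] and of Håstad [11].

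Section 2 gives definitions. Sections 3 and 4 treat two auxiliary problems, Sections 5–7 treat the three families in turn, and Section 8 lists some open questions.

## 2. Approximation Algorithms and Machines

Graphs are finite and simple. A graph is *subcubic* if its degrees are at most three, and its size $n$ is its number of vertices. A *homomorphism* from $G$ to $H$, also called an *$H$-coloring*, is a map of vertices that takes edges to edges.

As in [15], an optimization problem has a set INPUT of inputs, a set $\mathrm{SOL}(u)$ of solutions for each input $u$, and a measure $m$. The optimal measure is written $u^*$. An algorithm has *ratio* $r(n)$ if on each input of size $n$ it returns a solution of measure at most $r(n)u^*$, or at least $u^*/r(n)$ in the case of maximization. Approximation algorithms are deterministic.

A minimization problem whose inputs are binary strings is *standard* if

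1. the lengths of solutions are polynomially bounded, and the measures are polynomially bounded nonnegative integers;
2. in polynomial time one can recognize inputs and solutions, evaluate the measure, and find some solution of a given input.

Graph coloring, bin packing, and both set covering problems of [15] are standard.

A *$k$-machine* is a nondeterministic one-tape Turing machine whose input is a word $v\in\{0,1,\#\}^w$ with $w\ge2$. The tape consists of the $w$ cells holding $v$. The head starts at the left end, can sense both ends, and never leaves the tape. Every computation must accept or reject within $w^k-1$ steps; any polynomial time bound can be met by choosing $k$ large. Some nonhalting states are designated as *paying*. The *cost* of a computation is the number of steps it takes from paying states.

## 3. PICTURE COMPLETION

A *picture* is a rectangular array of letters with at least two rows and two columns. Columns are numbered from west to east, and rows from south to north. Its *windows* are its $2\times2$ subarrays.

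Each letter of the alphabet $\Sigma$ below carries some of the *flags* N, E, S, W, but never two opposite ones. A picture is *framed* if the letters with flag W are exactly those in the first column, and likewise for the other three sides. The next lemma is a form of Cook's tableau [6].

**LEMMA 1.** *From a $k$-machine $M$ one can compute alphabets $\Sigma$ and $\Gamma\supseteq\Gamma_1$, a set $\Omega$ of windows over $\Sigma$, and a set $\Omega'$ of windows over $\Sigma\times\Gamma$, with the following properties. The sets $\Sigma$ and $\Omega$ depend only on $k$.*

(i) *For each word $v$ of length $w\ge2$ there is a framed picture $p_v$ of width $w$ and height $w^k$. These are exactly the framed pictures with all windows in $\Omega$. Each of $v$ and $p_v$ can be computed from the other in polynomial time.*

(ii) *Call a picture over $\Gamma$ a* completion *of $p_v$ if, superposed on $p_v$, it has all windows in $\Omega'$. Let its cost be its number of entries in $\Gamma_1$. Completions of $p_v$ and accepting computations of $M$ on $v$ can be converted into each other in polynomial time, with no change of cost.*

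*Proof.* For (i), each column repeats one symbol of $v$, and the rows run an odometer with $k$ hands. For each hand a letter has two bits. The first says that the hand is in this cell. The second says that the hand is in the last column; it is required to be constant along the row and to equal the first bit under flag E.

In the row with flag S, every hand is in the first column and nowhere else. From one row to the next, hand $t$ stays put unless hands $1,\dots,t-1$ are all in the last column. In that case it moves one column east, or returns to the first column if it is itself in the last. A row has flag N exactly when all hands are in the last column. Windows can check all these conditions, and they force height $w^k$.

For (ii), row $j$ holds the configuration after $j-1$ steps, a halted configuration being repeated. The scanned cell also records the state, the transition about to be taken, and the side, if any, from which the head arrived. Windows check that symbols are copied or rewritten correctly. They also check that a head leaves a cell exactly when a head in the new state arrives at the appropriate cell of the next row. Using the flags, they check the initial configuration, acceptance in the last row, and that no head arrives from outside. Let $\Gamma_1$ consist of the letters that record a paying state. ∎

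## 4. LABELING WITH FORBIDDEN PATTERNS

A *rule* consists of a finite set $\Lambda$ of labels and a finite list of *patterns*. A pattern is a connected graph in which some vertices, possibly none, have labels. A labeling of all the vertices of $G$ *obeys* the rule if no pattern has a label-preserving homomorphism to $G$.

The following lemma is essentially that of [7, 10]. We include a proof because we need the correspondence between solutions.

**LEMMA 2.** *From a rule one can compute a graph $H$ and a map $\lambda:V(H)\to\Lambda$ such that, for every subcubic $G$, the labelings of $G$ that obey the rule are exactly the maps $\lambda\circ h$ with $h$ an $H$-coloring of $G$. Given the labeling, such an $h$ can be found in polynomial time.*

*Proof.* Let $s\ge1$ bound the number of vertices in a pattern, and fix a set of $3\cdot4^s$ *names*. For a labeled graph $B$, write $B[a,j]$ for the labeled subgraph induced by the vertices within distance $j$ of $a$.

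The vertices of $H$ are the pairs $(B,b)$ in which $B$ is a labeled subcubic graph on a set of names, $B$ obeys the rule, and $B=B[b,s]$. Let $\lambda(B,b)$ be the label of $b$. Join $(B,b)$ to $(B',b')$ if $bb'$ is an edge of both graphs and
$$B[b,s-1]=B'[b,s-1],\qquad B[b',s-1]=B'[b',s-1].$$

Suppose a labeling of $G$ obeys the rule. Name the vertices greedily so that any two within distance $2s$ get different names. Sending each vertex to its named and labeled ball of radius $s$ gives the required $H$-coloring.

Conversely, let $h(x)=(B_x,b_x)$ be an $H$-coloring. We claim that if a walk of length $j\le s$ leads from $x$ to $y$, then
$$B_x[b_y,s-j]=B_y[b_y,s-j].\tag{4.1}$$
This is trivial for $j=0$. Suppose it holds for $y$ with $j<s$, and let $z$ be adjacent to $y$. Then $b_z$ is a neighbor of $b_y$ in the common ball (4.1), so $B_x$ and $B_y$ have the same ball of radius $s-j-1$ about $b_z$. By the definition of adjacency in $H$, this is also the ball of that radius in $B_z$. The claim follows.

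Now suppose a pattern maps to $G$, preserving the labels $\lambda\circ h$, and let $x$ be in its image. The whole image is within distance $s-1$ of $x$. By (4.1), the map $y\mapsto b_y$ takes the image into $B_x$ and preserves edges and labels. This is impossible, since $B_x$ obeys the rule. ∎

## 5. H-COLORING

Let $\mathrm{COL}(H)$ be the set of subcubic graphs that have an $H$-coloring.

**THEOREM 1.** *For every language $L$ in NP there is a graph $H$ such that $L$ has a polynomial-time many-one reduction to $\mathrm{COL}(H)$, and $\mathrm{COL}(H)$ has a polynomial-time Turing reduction to $L$. If $\mathrm P\ne\mathrm{NP}$, some $\mathrm{COL}(H)$ is neither in P nor NP-complete.*

*Proof.* We construct a graph $H_M$ for each $k$-machine $M$. Its properties, collected in Lemma 6, will be used again in Section 6. Take $\Sigma,\Gamma,\Gamma_1,\Omega,\Omega'$ from Lemma 1.

We first encode letters as graphs. To the pairs $(\sigma,d)$, with $\sigma\in\Sigma$ and $d\in\{\mathrm N,\mathrm E,\mathrm S,\mathrm W\}$, assign distinct positive multiples $t(\sigma,d)$ of 10. Fix an odd number $\ell>2\max t(\sigma,d)+1$.

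An *anchor* is a 4-cycle together with two new paths of length $\ell$, its *arms*, which join the two pairs of opposite vertices. The *depth* of a vertex of an anchor is its distance from the 4-cycle. The cycles of an anchor have lengths $4$, $\ell+2$, and $2\ell+2$. Every path with one or two edges lies on a cycle of length $\ell+2$.

The *tile* $T_\sigma$ consists of

1. two adjacent vertices $a$ and $b$, of which $a$ is called the *center*;
2. four *ports*, with $q_{\mathrm E},q_{\mathrm N}$ adjacent to $a$ and $q_{\mathrm W},q_{\mathrm S}$ adjacent to $b$;
3. for each $d$, a separate anchor in which one vertex $o_d$ of depth $t(\sigma,d)$, the *root*, is joined to $q_d$.

All tiles have the same number $\tau$ of vertices, which depends only on $k$.

Say that $\sigma'$ *may lie east of* $\sigma$ if $\sigma$ lacks flag E, $\sigma'$ lacks flag W, and the two agree in flags N and S. Say that $\sigma'$ *may lie north of* $\sigma$ if $\sigma$ lacks N, $\sigma'$ lacks S, and the two agree in E and W.

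Form a graph $U$ from one copy of each tile. Join $q_{\mathrm E}$ of $T_\sigma$ to $q_{\mathrm W}$ of $T_{\sigma'}$ whenever $\sigma'$ may lie east of $\sigma$. Join $q_{\mathrm N}$ of $T_\sigma$ to $q_{\mathrm S}$ of $T_{\sigma'}$ whenever $\sigma'$ may lie north of $\sigma$. The graph $U$ need not be subcubic.

For a framed picture $p$, form $G(p)$ by taking one tile for each cell and joining the facing ports of neighboring cells. This graph is connected and subcubic, and it has an obvious homomorphism to $U$.

**LEMMA 3.** *Every homomorphism $\varphi:T_\sigma\to U$ fixes $a$, $b$, the ports, and the roots of $T_\sigma$.*

*Proof of Lemma.* Outside its anchors $U$ is bipartite, with the vertices $a,q_{\mathrm W},q_{\mathrm S}$ of all tiles on one side. Each anchor is attached by a bridge. So every odd cycle of $U$ lies in an anchor and has length $\ell+2$, and every closed walk of length $\ell+2$ is such a cycle.

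It follows that $\varphi$ maps each anchor of $T_\sigma$ into a single anchor of $U$, and is injective on its paths with two edges. Hence the 4-cycle goes onto the 4-cycle, and each arm is traced along an arm. In particular, $\varphi$ preserves depth.

The vertices $\varphi(o_{\mathrm E})$ and $\varphi(o_{\mathrm N})$ are joined by a walk of length 4. Their depths differ by at least 10, so they lie in different anchors. Distinct roots of $U$ are at distance at least 3, so each of the two vertices is within distance 1 of the root of its anchor. It then has the same depth as that root, since both depths are multiples of 10. Distinct vertices of this depth are not adjacent, so it is the root itself.

A root of $U$ is identified by its depth. Thus $\varphi$ fixes $o_{\mathrm E}$ and $o_{\mathrm N}$. The only walk of length 4 between them passes through $q_{\mathrm E},a,q_{\mathrm N}$, so these are fixed too. The same argument applies to $o_{\mathrm W},q_{\mathrm W},b,q_{\mathrm S},o_{\mathrm S}$. ∎

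We now look for tiles in an arbitrary subcubic graph $G$. Call $G$ *admissible* if each connected subgraph with at most $3\tau$ vertices has a homomorphism to $U$.

A vertex $x$ is a *point with letter $\sigma$* if $x=\varphi(a)$ for some homomorphism $\varphi:T_\sigma\to G$. A point $x'$ is *east of* $x$ if there are such homomorphisms $\varphi,\varphi'$ for $x,x'$ with $\varphi(q_{\mathrm E})$ adjacent to $\varphi'(q_{\mathrm W})$. *North of* is defined in the same way from $q_{\mathrm N}$ and $q_{\mathrm S}$, and *west of* and *south of* are the converse relations. Points so related are *linked*. All these notions can be computed in polynomial time.

**LEMMA 4.** *In an admissible subcubic graph, a point determines its letter and the images of $b$ and of the four ports. Each point has at most one linked point in each direction. If $x'$ is east (north) of $x$, then the letter of $x'$ may lie east (north) of that of $x$.*

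*Proof of Lemma.* Suppose the images of at most three tiles, together with some edges between them, form a connected subgraph. Take a homomorphism $\psi$ from this subgraph to $U$. By Lemma 3, $\psi$ sends the image of each center, vertex $b$, port, and root to its original in $U$. We call this original its *role*. Vertices with different roles are distinct.

Let two tile homomorphisms $\varphi,\varphi'$ agree at $a$. The role of that vertex shows that they have the same letter. The images of $b,q_{\mathrm E},q_{\mathrm N}$ under $\varphi$ are three distinct neighbors of $\varphi(a)$, hence all its neighbors. The same is true under $\varphi'$. Comparing roles, $\varphi$ and $\varphi'$ agree on these three vertices. The same reasoning shows that agreement at $b$ implies agreement at $a,q_{\mathrm W},q_{\mathrm S}$. This proves the first assertion.

Let $x'$ and $x''$ both be east of $x$. The east port of $x$ is adjacent to $x$, to the image of a root, and to the west port of $x'$. These have different roles, so they are all its neighbors. The west port of $x''$ is also a neighbor, and by its role it must be the west port of $x'$.

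This common port is adjacent to the east port of $x$, to the image of a root, and to the vertices $b$ of both $x'$ and $x''$. By the same count the last two coincide, and therefore $x'=x''$. The other directions are alike.

Finally, $\psi$ takes the edge between two linked ports to an edge of $U$, which gives the last assertion. ∎

A *square* consists of points $x_{00},x_{10},x_{01},x_{11}$ with $x_{1j}$ east of $x_{0j}$ and $x_{i1}$ north of $x_{i0}$, for $i,j\in\{0,1\}$. We use the labels $\Lambda=\{\mathit{idle},\mathit{marked}\}\cup\Gamma$ and impose the following requirements.

- **R0.** $G$ is admissible.
- **R1.** A point with flags S and W is not idle.
- **R2.** A point east of a nonidle point with flag S is not idle. A point north of a nonidle point with flag W is not idle.
- **R3.** If the letters of a square form a window in $\Omega$, and $x_{10}$ and $x_{01}$ are not idle, then $x_{11}$ is not idle.
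- **R4.** A point with flags N and E does not have the label *marked*.
- **R5.** Of two linked points, both or neither have labels in $\Gamma$.
- **R6.** If all four points of a square have labels in $\Gamma$, their letters and labels form a window in $\Omega'$.

These requirements constitute a rule. For R0, forbid every connected graph with at most $3\tau$ vertices that has no homomorphism to $U$. For R1–R6, forbid the appropriate graphs made of one, two, or four tiles joined at their ports, with the offending labels on their centers. In an admissible graph a point determines its ports, so these patterns express exactly the stated conditions.

Let $H_M$ and $\lambda$ be given by Lemma 2, and put $X_M=\lambda^{-1}(\Gamma_1)$. The *cost* of an $H_M$-coloring is the number of vertices it sends into $X_M$.

Now let $G$ be admissible. Call a point *derived* if repeated use of R1–R3 forces it not to be idle. An *array with corner $x$* is a family of points $x_{ij}$, for $1\le i\le w$ and $1\le j\le h$, such that

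1. $x_{wh}=x$, the point $x_{i+1,j}$ is east of $x_{ij}$, and $x_{i,j+1}$ is north of $x_{ij}$;
2. $x_{ij}$ has flag W exactly when $i=1$, and flag S exactly when $j=1$;
3. the letters of each $2\times2$ block form a window in $\Omega$.

Here $w$ or $h$ may be 1. By Lemma 4 an array, including its dimensions, is determined by its corner: walk west and south until the flags appear. In particular the points of an array are distinct, because $x_{ij}$ is the corner of an $i\times j$ array.

**LEMMA 5.** *A point is derived if and only if it is the corner of an array.*

*Proof of Lemma.* The points of an array are derived in order of increasing $i+j$. For the converse, use induction on the derivation. R1 gives a $1\times1$ array. R2 extends an array with one row or one column by one point, whose flags are correct by Lemma 4.

Suppose $x_{11}$ is derived by R3. By induction, $x_{01}$ and $x_{10}$ are corners of arrays. Since $x_{00}$ is south of $x_{01}$, the latter lacks flag S, so its array has at least two rows. Deleting the last row leaves an array with corner $x_{00}$. Deleting the last column of the array of $x_{10}$ also leaves an array with corner $x_{00}$. These two must coincide.

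The arrays of $x_{01}$ and $x_{10}$ therefore fit together, and with $x_{11}$ they fill a rectangle. Its only new window is the one checked by R3. The point $x_{11}$ has points to its west and south, so it lacks flags W and S. ∎

A *board* is an array whose corner has flags N and E. By the last assertion of Lemma 4, the letters of a board form a framed picture. By Lemma 1 this picture is $p_v$ for some $v$, the *word* of the board. By Lemma 4 no point of a board is linked to a point outside it. Hence distinct boards are disjoint.

**LEMMA 6.** *Let $G$ be subcubic.*

(i) *If $G$ is not admissible, it has no $H_M$-coloring.*

(ii) *If $G$ is admissible, its boards and their words $v_1,\dots,v_t$ can be found in polynomial time. Every $H_M$-coloring yields accepting computations on $v_1,\dots,v_t$ whose total cost is at most its own. Any accepting computations on these words yield an $H_M$-coloring whose cost equals their total cost. Both conversions take polynomial time.*

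(iii) *If $v$ has length $w$, then $G(p_v)$ is admissible, has $\tau w^{k+1}$ vertices, and has exactly one board, whose word is $v$.*

*Proof of Lemma.* Part (i) is R0.

For (ii), the boards are found by tracing back from each point with flags N and E. Consider a labeling that obeys the rule. The corner of a board is derived, so by R4 its label is in $\Gamma$. By R5 the whole board has labels in $\Gamma$, and by R6 they form a completion. Now apply Lemma 1. The bound on the total cost holds because the boards are disjoint.

In the other direction, proceed as follows.

1. Convert the given computations to completions, and write these on the boards.
2. Label all other derived points *marked*.
3. Label all remaining vertices *idle*.
4. Convert the labeling to an $H_M$-coloring by Lemma 2.

The nonidle vertices are exactly the derived points, so R1–R3 hold. By Lemma 5 every derived point with flags N and E lies on a board, so R4 holds. No link leaves a board, so R5 holds. A square on a board is one of its $2\times2$ blocks, so R6 holds. No vertex off the boards contributes to the cost.

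For (iii), $G(p_v)$ is admissible because it maps to $U$. Composing with this map and using Lemma 3, we see that its only points are the centers of its tiles. These form one board, with word $v$. ∎

To finish the proof of Theorem 1, choose a polynomial $\beta\ge2$ bounding the space needed to guess and check a certificate for $L$. Call $v$ a *padding* of the binary string $u$ if $v=u\#\cdots\#$ and $|v|\ge\beta(|u|)$. Let $M$ accept every word that is not a padding. On a padding of $u$, let it guess a certificate for $u$ and accept if the certificate is valid. This is a $k$-machine for some $k$.

By Lemma 6, $u\in L$ if and only if $G(p_v)\in\mathrm{COL}(H_M)$, where $v$ is the shortest padding of $u$. Conversely, $G\in\mathrm{COL}(H_M)$ if and only if $G$ is admissible and every string whose padding is the word of a board belongs to $L$. The final assertion follows by taking for $L$ a language of intermediate Turing degree, which exists by Ladner's theorem [17]. ∎

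*Remark.* Degree three cannot be lowered, since homomorphisms from paths and cycles are easy to find. The theorem also holds for 3-regular inputs. Take three copies of $G(p_v)$, and for each vertex of degree two join its three copies to a new vertex. The resulting graph is 3-regular, contains $G(p_v)$, and has a homomorphism to it.

## 6. MINIMUM H-COLORING

Let $H$ be a graph containing $K_4$, so that every subcubic graph has an $H$-coloring, and let $X\subseteq V(H)$. The minimization problem $\mathrm{MC}(H,X)$ is given by
$$\mathrm{INPUT}=\{G: G\text{ is subcubic}\},$$
$$\mathrm{SOL}(G)=\{h: h\text{ is an }H\text{-coloring of }G\},$$
$$m(h)=|h^{-1}(X)|.$$
For example, node cover on subcubic graphs is the case $H=K_5$, $|X|=4$.

Suppose a $k$-machine $M$ has an accepting computation on every word, and let $c(v)$ be the least cost of one on $v$. Write $\mathrm{MC}_M$ for the problem in which $H$ is the disjoint union of $H_M$ and $K_4$, and $X=X_M\cup V(K_4)$.

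Each component of an input $G$ is mapped entirely into $H_M$ or entirely into $K_4$. An inadmissible component must use $K_4$. An admissible component gains nothing by doing so, since the cost of a computation is less than the number of points on its board.

Let $z$ be the number of vertices in inadmissible components, and let $v_1,\dots,v_t$ be the words of the boards in the other components. Lemma 6 gives
$$G^*=z+\sum_i c(v_i).\tag{6.1}$$
Moreover, any accepting computations on the $v_i$ yield in polynomial time a solution whose measure is $z$ plus their total cost.

**THEOREM 2.** *For every standard minimization problem $P$ there is a problem $\mathrm{MC}(H,X)$ for which the following conversions can be made in polynomial time.*

(i) *An input $u$ of $P$ yields a subcubic graph $G_u$ with $G_u^*=u^*$. Each solution for $G_u$ yields a solution for $u$ of no greater measure.*

(ii) *A subcubic graph $G$ on $n$ vertices yields an integer $z\ge0$ and inputs $u_1,\dots,u_t$ of $P$, each of length at most $n$, with $G^*=z+\sum u_i^*$. Solutions for the $u_i$ yield a solution for $G$ whose measure is $z$ plus the sum of their measures.*

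*Proof.* Define paddings as in Section 5, with $\beta$ large enough for the work below. On a padding of an input $u$ of $P$, the machine $M$ guesses a string $y$ and rejects unless $y\in\mathrm{SOL}(u)$. Otherwise it takes as many paying steps as the measure of $y$, and accepts. It accepts all other words deterministically without paying. Use the problem $\mathrm{MC}_M$.

Part (ii) is (6.1) and the sentence following it. For (i), put $G_u=G(p_v)$, where $v$ is the shortest padding of $u$. An $H_M$-coloring is converted by Lemma 6. If the given coloring uses $K_4$, return any solution for $u$. Its measure is the cost of a computation on $v$, and so is less than the number of vertices of $G_u$. ∎

Thus the two problems admit exactly the same constant ratios in polynomial time. Nondecreasing ratios also transfer in both directions, with at most a polynomial change in the input size. By choosing the machine directly we can control the dependence on $n$ more closely.

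**THEOREM 3.** *Let $\delta>0$. Let $r$ be a nondecreasing rational-valued function, computable in time polynomial in $\log n$, with $1\le r(n)\le n^{1-\delta}$. There are a problem $\mathrm{MC}(H,X)$ and an integer $\tau$ such that*

(i) *some polynomial-time algorithm has ratio $r(n)$;*

(ii) *unless $\mathrm P=\mathrm{NP}$, there is no $\epsilon>0$ for which a polynomial-time algorithm has ratio $r(\lfloor n/\tau\rfloor)-\epsilon$ for all large $n$.*

*Proof.* Regard a word of length $w$ as a CNF formula followed by padding, and treat a malformed word as an unsatisfiable formula. Put $n_0=w^{k+1}$. The machine guesses a truth assignment. It pays $w$ if the formula is satisfied and $\lfloor w\,r(n_0)\rfloor$ if not, and then accepts.

Using a binary counter, each unit of payment takes $O(w)$ steps. For fixed $k$ and large $w$ the work fits on the tape and takes
$$O\big(w^{c}+w^{2+(k+1)(1-\delta)}\big)$$
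steps, where $c$ is an absolute constant. Choose $k>\max(c,3/\delta,2)$. The running time is then below $w^k$ for all $w$ above some bound. Let the machine accept shorter words after a single pass, without paying. It is now a $k$-machine.

For (i), use the all-false assignment on every board. A board of width $w$ has $n_0\le n$ points. Its least cost is at least $w$, and we pay at most $w\,r(n_0)\le w\,r(n)$, except on short words, where both are zero. By (6.1) the ratio is at most $r(n)$.

For (ii), pad a given formula to a word $v$ of large length $w\ge1/\epsilon$. The graph $G(p_v)$ has $n=\tau n_0$ vertices. If the formula is unsatisfiable, every solution has measure at least $\lfloor w\,r(n_0)\rfloor$. If it is satisfiable, the supposed algorithm returns a solution of measure at most
$$w\,(r(n_0)-\epsilon)<\lfloor w\,r(n_0)\rfloor.$$
So the algorithm decides satisfiability. ∎

If $r(\lfloor n/\tau\rfloor)\sim r(n)$, as for rational approximations to $(\log n)^\alpha$ or $\log\log n$, and for $\log^*n$, this determines the best ratio asymptotically. For powers of $n$ it determines the best ratio within a constant factor.

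We may also let $r(n)$ run slowly through any computable nondecreasing sequence of rationals that are at least 1 and have a finite limit. If $\mathrm P\ne\mathrm{NP}$, that limit is exactly the best constant ratio for some $\mathrm{MC}(H,X)$. Such limits include uncomputable numbers.

**THEOREM 4.** *There is a constant $\gamma>0$ for which the following holds. From a Turing machine $Q$ one can compute a graph $H$ and a problem $\mathrm{MC}(H',X)$ such that*

(i) *if $Q$ never halts on blank tape, then $\mathrm{COL}(H)$ is in P and $\mathrm{MC}(H',X)$ can be solved exactly in polynomial time;*

(ii) *if $Q$ halts, then $\mathrm{COL}(H)$ is NP-complete and it is NP-hard to attain ratio $n^\gamma$ for $\mathrm{MC}(H',X)$.*

*Hence, if $\mathrm P\ne\mathrm{NP}$, no algorithm distinguishes the easy from the hard problems in either family.*

*Proof.* We may assume that $Q$ has a single one-way infinite tape. On a word of length $w$, our machine simulates $w-1$ steps of $Q$ on a separate track. If $Q$ has not halted, it accepts without paying. Otherwise it reads the word as a formula and guesses a truth assignment.

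For the decision problem, it accepts exactly when the assignment satisfies the formula. For the minimization problem, it pays 1 in that case and $w$ in the other, and accepts. The table of $Q$ is kept in the finite control, so one value of $k$ serves for all $Q$. Every construction in Lemmas 1 and 2 and in Section 5 is effective.

Part (i) follows from Lemma 6 and (6.1). If $Q$ halts, then for large $w$ Lemma 6(iii) reduces satisfiability to both problems. In the second problem the gap is $w$, on graphs with $\tau w^{k+1}$ vertices. So $\gamma=1/(k+2)$ will do. ∎

## 7. READ-TWICE MAXIMUM SATISFIABILITY

So far a single violated constraint has made a solution infeasible. We now turn to problems which, like Johnson's MAXIMUM SATISFIABILITY, only charge for violations.

A *constraint language* $\Phi$ is a finite set of functions on tuples from a finite set of values, with rational payoffs in $[0,1]$. It defines the maximization problem
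$$\mathrm{INPUT}=\{Y: Y\text{ is a list of constraints from }\Phi\text{ with no variable occurring more than twice}\},$$
$$\mathrm{SOL}(Y)=\{\text{assignments of values to the variables}\},$$
$$m=\text{the sum of the payoffs}.$$
Let $\rho(\Phi)$ be the infimum of the constant ratios attainable in polynomial time.

A *test* consists of a finite set $S$ of generators, a finite set $K$ of words in the generators and their inverses, and a function $f$ from subsets of $K$ to rationals in $[0,1]$. Suppose each generator acts as a permutation of a nonempty finite set $Z$. The *value* of this action is the average over $z\in Z$ of
$$f(\{\omega\in K:\omega z=z\}).$$
Let $\mathrm{val}$ be the supremum of the values of all such actions. This is the sofic value of a subgroup test in the sense of [3], with $f$ the probability of passing a random challenge.

We use three published results.

**(A)** No algorithm, given a test and a rational $\epsilon>0$, returns a number within $\epsilon$ of $\mathrm{val}$ [3, 4].

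**(B)** Fix $\epsilon>0$, and consider lists of equations $x+y+z=b$ modulo 2. It is NP-hard to distinguish lists in which a fraction at least $1-\epsilon$ can be satisfied from lists in which no more than $1/2+\epsilon$ can [11].

**(C)** There is a constant $D$ such that, for every number of vertices, one can construct in polynomial time a multigraph of maximum degree at most $D$ with the following property. Every set of at most half the vertices is left by at least as many edges as it has vertices. The use of these expanders to copy a variable is due to Papadimitriou and Yannakakis [20].

**THEOREM 5.** *From any test one can compute a constraint language $\Phi$ and a rational $0<\eta<1$ such that, if $\mathrm P\ne\mathrm{NP}$,*
$$\rho(\Phi)=\frac1{1-\eta\,\mathrm{val}/2}.$$
*Hence, if $\mathrm P\ne\mathrm{NP}$, no algorithm, given $\Phi$ and a rational $\epsilon>0$, returns a number within $\epsilon$ of $\rho(\Phi)$.*

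*Proof.* The second assertion follows from the first by (A).

Let $S^\pm$ consist of the generators and their formal inverses, and let $R\ge1$ bound the lengths of the words in $K$. Let $\mathcal W$ be the set of all words over $S^\pm$ of length at most $R$, including the empty word $1$. Words act with the rightmost letter first. Fix a set $C$ of $2|K|+1$ colors, and put
$$\eta=1/(|\mathcal W|+3D).$$

A *view* is a partial function $V$ from $\mathcal W$ to $C\times C$ that is defined at $1$. Let $K_V$ be the set of $\omega\in K$ for which $V(\omega)$ and $V(1)$ have the same first coordinate. The *stake* $g(V)$ is $f(K_V)$ if $V$ is defined on all of $K$ and $V(\omega)=V(1)$ for every $\omega\in K_V$. Otherwise the stake is zero.

The first coordinates will be colors supplied by the input, and the second will be colors chosen by the solution. A solution can thus cancel a stake by exposing two distinct constraints that the input has colored alike.

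A value consists of a *bit* and a *message*. A message is either an ordered pair of views or a symbol $\bot_E$. Here $E$ is a set of one or two letters of $S^\pm$ that does not contain a letter together with its inverse.

The language $\Phi$ has one function for each color $\kappa\in C$ and each $b\in\{0,1\}$. The function has one *link place* for each $e\in S^\pm$, and three *slots* of $D$ further places each. A link place $e\in S$ reads the first view of a pair as its *own* and the second as the *other*. A link place $e\in S^{-1}$ reads them the opposite way.

A constraint is *sound with view $V$* if

1. in each slot all $D$ values have the same bit, called the bit of the slot;
2. the first coordinate of $V(1)$ is $\kappa$;
3. in each link place $e$, the message is either $\bot_E$ with $e\in E$, or a pair whose own view is $V$ and whose other view $V'$ satisfies $V(\omega e)=V'(\omega)$ for all $\omega$ of length less than $R$.

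In condition 3, two undefined entries count as equal. The payoff is 0 if no view makes the constraint sound. Otherwise it is 1 if the three slot bits sum to $b$ modulo 2, and $1-\eta g(V)$ if they do not. Here $V$ is a view of least stake with which the constraint is sound.

For the upper bound, apply the following algorithm to an input $Y$. Write $\kappa(y)$ for the color of constraint $y$.

1. Whenever a variable occupies link place $e$ of $y$ and link place $e^{-1}$ of $y'$, put $ey=y'$. Since no variable occurs three times, each generator becomes a partial injection of $Y$.
2. Choose $\chi:Y\to C$ greedily so that $\chi(\omega y)\ne\chi(y)$ whenever $\omega\in K$ and $\omega y$ is defined and different from $y$. Each $y$ conflicts with at most $2|K|$ others.
3. Put $V_y(\omega)=(\kappa(\omega y),\chi(\omega y))$ wherever $\omega y$ is defined. Give each variable used in Step 1 the views of its two constraints, in the proper order. Give every other variable that occupies a link place the message $\bot_E$, where $E$ is the set of link places it occupies.
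4. Join two slots if they share a variable, and give one bit to each connected class of slots. Choose these bits so that the constraints with violated equations carry at most half of $\sum_y g(V_y)$.
5. Fill in all remaining bits and messages arbitrarily.

Step 4 is possible by the method of conditional expectations. Indeed, some class appears an odd number of times among the three slots of a constraint, so random bits satisfy each equation with probability $1/2$. Every constraint $y$ is sound with view $V_y$.

Suppose $g(V_y)>0$. Then $\omega y$ is defined for all $\omega\in K$. If $\omega y=y$, clearly $\omega\in K_{V_y}$. If $\omega\in K_{V_y}$, then $\chi(\omega y)=\chi(y)$, and so $\omega y=y$ by Step 2. Thus
$$g(V_y)=f(\{\omega\in K:\omega y=y\}).$$
Extending the partial injections to permutations of $Y$ gives an action, and therefore $\sum_y g(V_y)\le\mathrm{val}\cdot|Y|$. The algorithm earns at least $|Y|(1-\eta\,\mathrm{val}/2)$, while $Y^*\le|Y|$. This proves the upper bound on $\rho(\Phi)$.

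For the lower bound we may assume $\mathrm{val}>0$. Fix $0<\epsilon<\min(\mathrm{val},1/2)$ and an action on a set $Z$ with value at least $\mathrm{val}-\epsilon$. Write $f_z=f(\{\omega\in K:\omega z=z\})$. Choose $\kappa:Z\to C$ so that $\kappa(\omega z)\ne\kappa(z)$ whenever $\omega\in K$ and $\omega z\ne z$.

Given a list of equations as in (B), create a constraint $(z,j)$ for each $z\in Z$ and each equation $j$. It has color $\kappa(z)$ and the right side of equation $j$, and its three slots stand for the three unknowns of that equation. Fill the link places so that $e(z,j)=(ez,j)$. For each $z$ and each unknown, put an expander from (C) on the slots standing for that unknown, with one variable for each edge. Fill unused places with new variables.

No variable occurs more than twice. Since $Z$ is fixed, the construction takes polynomial time.

Suppose a fraction $1-\epsilon$ of the equations can be satisfied. Use the corresponding bits in every copy, and the views of Step 3. This earns at least $(1-\epsilon)|Y|$.

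Now suppose no more than $1/2+\epsilon$ can be satisfied. Consider any assignment, and let $u$ be the number of unsound constraints. For each sound constraint $y$, let $V_y$ be a view of least stake with which it is sound.

Call $y$ *spoiled* if $\omega y$ is unsound for some $\omega\in\mathcal W$. At most $|\mathcal W|u$ constraints are spoiled. If $y$ and $ey$ are both sound, the variable linking them cannot carry a symbol $\bot_E$, since $E$ would contain both $e$ and $e^{-1}$. It therefore carries their two views, and $V_y(\omega e)=V_{ey}(\omega)$ for $\omega$ of length less than $R$.

By induction on the length of $\omega$, an unspoiled $y=(z,j)$ satisfies
$$V_y(\omega)=V_{\omega y}(1)\qquad(\omega\in\mathcal W).$$
By the choice of $\kappa$, the set $K_{V_y}$ consists exactly of the $\omega\in K$ that fix $z$. These words also fix $y$, so $g(V_y)=f_z$.

Give bit 0 to the slots of unsound constraints. For each $z$, assign to each unknown the majority bit of its slots. By (C), the number of slots that disagree with their majority is at most the number of expander edges whose ends have different bits. Each such edge has an end in an unsound constraint, so there are at most $3Du$ of them.

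In each copy the majority assignment violates a fraction at least $1/2-\epsilon$ of the equations. Discard the spoiled constraints and those with a slot that disagrees with its majority. This removes at most $(|\mathcal W|+3D)u=u/\eta$ constraints. Each remaining violated constraint $(z,j)$ is sound and loses $\eta f_z$, while each unsound constraint loses 1. The total payoff is therefore at most
$$|Y|-u-\eta\Big[(\tfrac12-\epsilon)(\mathrm{val}-\epsilon)|Y|-\frac u\eta\Big]=|Y|\Big(1-\eta(\tfrac12-\epsilon)(\mathrm{val}-\epsilon)\Big).$$

By (B), if $\mathrm P\ne\mathrm{NP}$ then
$$\rho(\Phi)\ge\frac{1-\epsilon}{1-\eta(\frac12-\epsilon)(\mathrm{val}-\epsilon)}.$$
The language $\Phi$ does not depend on $\epsilon$, so we may let $\epsilon$ tend to zero. ∎

## 8. Conclusion

Johnson's three kinds of behavior, and the classifications that followed them, suggest that problems with simple local definitions can behave in only a few ways. The results above show that, unless $\mathrm P=\mathrm{NP}$, this depends on the freedom to reuse a variable without limit. With the degree bounded by three, minimizing over homomorphisms to a fixed graph already reproduces every standard minimization problem.

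Our graphs $H$ are enormous, and the theorems do not settle any particular small problem, such as node cover on subcubic graphs. Which natural conditions on $H$ restore a classification at a fixed degree? In Theorem 5 the accuracy is part of the input; does the problem remain undecidable for some fixed accuracy? Does it remain so when the variables are Boolean and may occur a prescribed number of times? And is there a single constraint language $\Phi$ for which $\rho(\Phi)$ is an uncomputable number?
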